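# How Much History Does Sim-to-real Transfer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies trained in simulation are often deployed as a fixed map from the last $\ell$ observations to an action. The known sim-to-real guarantees for linear quadratic Gaussian (LQG) systems do not cover such policies, because they let the deployed agent remember everything. We determine the price of this restriction for compact, nondegenerate classes of stable LQG simulators. Up to logarithmic factors in the bound and in $\ell$, clipping the history adds $H/(\ell\kappa_\ell^2)$ to the worst-case gap of robust adversarial training. Here $H$ is the horizon and $\kappa_\ell$ measures the smallest $\ell$-step gain of an optimal controller in the class. This yields a phase transition. A gap of $\tilde O(\sqrt H)$ needs a history of length about $\sqrt H$ if some optimal controller is *stable*, and only of order $\log H$ if all of them are *exponentially unstable*. The upper bound is attained by a deterministic, time-invariant policy that stores its memory in the plant through a *watermarking* scheme.

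## 1 Introduction

Reinforcement learning needs more interaction than most physical systems can supply. Sim-to-real transfer avoids this cost by training on a class of simulators and then deploying the policy on the real system (Tobin et al., 2017; Pinto et al., 2017). The policy is not told which simulator is real. Its excess cost over the optimal real-world policy is the *sim-to-real gap*.

Chen et al. (2022) identified memory as a key reason why this gap can be small: a history-dependent policy can learn the real system while controlling it. Hu et al. (2023) extended this theory to LQG systems and obtained an $\tilde O(\sqrt H)$ gap for robust adversarial training. Their main tool is history clipping, which predicts the next observation from the last $O(\log H)$ steps. However, only their predictor is clipped. Their policy keeps all of its data.

Many deployed policies see only a recent window, often with no past actions in it (Mnih et al., 2015; AL-Sunni et al., 2026). Such a policy has no evident place to keep what it has learned. This leads to the question:

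> *How long a history must a policy see in order to transfer from simulation to the real world?*

We answer it for stable LQG simulators. Let $\mathrm{Gap}_\ell$ be the best worst-case gap with history length $\ell$. We make three contributions.

- For every compact class of stable simulators with nonzero input response, we show that $\mathrm{Gap}_\ell$ is at most $1+\mathrm{Gap}_\infty+H/(\ell\kappa_\ell^2)$, up to logarithmic factors in the bound and in $\ell$. The policy uses no clock, no randomness and no internal state.

- We prove the corresponding lower bound whenever the optimal controller varies to first order within the class. It holds for all nonlinear, randomized, time-varying policies, even if they also see noisy records of their actions. Both bounds have the same dependence on the noise level of these records.

- We deduce the history length needed for an $\tilde O(\sqrt H)$ gap. All three regimes below occur in one system with an unknown actuator gain.

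| Optimal controllers in the class | Necessary and sufficient history |
|---|---|
| At least one is stable | $H^{1/2}$, up to logarithms |
| Marginal, $\kappa_\ell\asymp\ell^\nu$ | $H^{1/(4\nu+2)}$, up to logarithms |
| All are exponentially unstable | $\log H$, up to constants |

The upper bound rests on a watermarking scheme. The policy adds to its actions a small signal determined by its current memory. Later it recovers that memory by replaying each candidate on the observations still in the window. The right candidate reproduces the stable closed loop. A wrong candidate runs the controller in open loop with the wrong watermark, and the controller amplifies the error by $\kappa_\ell$. A watermark of size about $1/\kappa_\ell$, renewed about every $\ell$ steps, is therefore enough.

Two consequences deserve mention. First, a window is worth much more than the samples it contains. Restarting a square-root-regret learner every $\ell$ steps suggests a gap of $H/\sqrt\ell$, whereas the true gap is $\tilde O(\sqrt H+H/\ell)$. Second, the intuition from truncation is reversed. Stable controllers are the ones that short linear filters approximate, yet they are the ones that need a long history when the system is unknown.

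### 1.1 Related Work

**Sim-to-real Transfer and Finite Windows.** The guarantees of Chen et al. (2022) and Hu et al. (2023) allow unlimited history. Kara and Yüksel (2022) and Kim (2026) bound the loss of a finite window when the model is known. Fujinami et al. (2026) optimize linear finite-window policies under domain randomization. AL-Sunni et al. (2026) train transformers on windows of outputs and relate the window length to the slowest controller mode. We know of no earlier characterization of the minimax gap in terms of the window length for unknown LQG systems.

**Adaptive LQG.** Full-history regret is studied by Lale et al. (2021), Simchowitz et al. (2020) and Ziemann and Sandberg (2022). We use the Youla parametrization in the form of Simchowitz et al. (2020). Liu (2026) determines the full-history minimax rate of affine families by combining pairwise distances, pulse experiments and the fitting of residual covariances. Our learner in Section 4.2 and our Lemma 2 are variants of that approach, and we claim no new full-history rates. We give proofs because we need arbitrary compact classes, a short memory and tolerance to the watermark.

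**Signaling through Control.** Using actions as signals goes back to Witsenhausen (1968). Learning with a finite window goes back to Robbins (1956), and Peshkin et al. (1999) use the environment as memory. Elia (2004) connects feedback communication with unstable poles. Mo and Sinopoli (2009) introduced control watermarks against replay attacks and observed that an unstable controller exposes a replay without one. Chen and Gündüz (2025) and Rips and Sabag (2025) study communication to an outside receiver through a known LQG system. In our problem the system is unknown and the receiver is the policy's own future. Our codebook follows the random coding method of Shannon (1948).

## 2 Preliminaries

### 2.1 Finite-horizon Linear Quadratic Gaussian

We use the model of Hu et al. (2023). A system $\Theta=(A,B,C)$ evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The vectors $x_0,w_t,z_t$ are independent standard Gaussians. The agent observes $y_t$ and then chooses $u_t$. For known $Q,R\succ0$, a policy has cost
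$$V^\pi(\Theta)=\mathbb E\sum_{t=0}^H\big(y_t^\top Qy_t+u_t^\top Ru_t\big).$$
The minimum over all history-dependent policies is $V^\star(\Theta)$.

### 2.2 The Optimal Controller as a Filter

Let $q$ be the delay operator. Signals vanish at negative times unless they are declared stationary. For a filter $F=\sum_{i\ge0}F_iq^i$, let $\|F\|_{(\ell)}$ be its operator norm on signals of length $\ell$. This norm is submultiplicative. We also write $\|F\|_\infty=\max_{|q|=1}\|F(q)\|$.

Suppose $A$ is stable. Then
$$y=d+Gu,\qquad G=qC(I-qA)^{-1}B,$$
where $d$ is the output under zero input. Its stationary spectral density is $\Phi=I+C(I-qA)^{-1}\big(C(I-qA)^{-1}\big)^*$.

Let $K$ and $L$ be the steady-state control gain and Kalman gain. The optimal stationary controller can be written as $u=\mathcal Ky$ or as $u=Md$, where
$$\mathcal K=-K\big(I-q(I-LC)(A-BK)\big)^{-1}L,$$
$$M=-K\big(I-q(A-BK)\big)^{-1}L\Big[I-qC\big(I-q(A-ALC)\big)^{-1}AL\Big].\tag{1}$$
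Thus $\mathcal K=M(I+GM)^{-1}=(I+MG)^{-1}M$.

We use the following standard facts (Anderson and Moore, 1990; Lancaster and Rodman, 1995). For stable $A$, the gains exist and are continuous in $\Theta$, and the matrices $A-BK$ and $A-ALC$ are stable. Moreover, $M$ minimizes the stationary cost of $u=Fd$ over causal square-summable filters $F$.

Although $M$ is always stable, $\mathcal K$ need not be. We call $\mathcal K$ *stable* if $\mathcal K_i$ decays geometrically, and *exponentially unstable* if $\limsup_i\|\mathcal K_i\|^{1/i}>1$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell_2$ norm of a signal. Primes and hats on filters refer to the systems $\Theta'$ and $\hat\Theta$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $Q$, $R$ and the simulator class, and hence on the dimensions. They do not depend on $H$, $\ell$ or the noise level $\sigma$ below.

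### 2.3 Sim-to-real Transfer with Clipped History

The learner is given a simulator class $\mathscr E$ containing the real system $\Theta^\star$. Each action leaves a record $\tilde u_t=u_t+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussians. The *clipped history* is
$$\tau_t=(y_s,\tilde u_s,\dots,y_{t-1},\tilde u_{t-1},y_t),\qquad s=\max(0,t-\ell+1).$$
We allow $\sigma\in[0,\infty]$. The case $\sigma=0$ has exact records, as in Hu et al. (2023). The case $\sigma=\infty$ means that the window contains observations only.

The class $\Pi_\ell$ consists of all measurable policies $u_t=\pi_t(\tau_t,\text{seed})$. The seed is drawn once, independently of the noise.

### 2.4 Robust Adversarial Training

**Definition 1 (Clipped Robust Adversarial Training).** The training problem with history length $\ell$ is
$$\mathrm{Gap}_\ell=\inf_{\pi\in\Pi_\ell}\ \sup_{\Theta\in\mathscr E}\big[V^\pi(\Theta)-V^\star(\Theta)\big].$$

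Its value is the worst-case sim-to-real gap of the trained policy. A policy with $\ell=\infty$ can recompute its past actions. Hence $\mathrm{Gap}_\infty$ does not depend on $\sigma$, and it is the value of the oracle of Hu et al. (2023).

## 3 Main Results

**Assumption 1.** The class $\mathscr E$ is compact. Every simulator has a stable matrix $A$ and a nonzero input response $G$.

The price of clipping is governed by the *controller gain*
$$\kappa_\ell=\min_{\Theta\in\mathscr E}\kappa_\ell(\Theta),\qquad \kappa_\ell(\Theta)=1+\|\mathcal K_\Theta\|_{(\ell)}.$$

**Theorem 1.** Under Assumption 1, there is a constant $c_1$ such that for all $H\ge c_1$, $\ell\ge c_1\log H$ and $\sigma\in[0,\infty]$,
$$\mathrm{Gap}_\ell\lesssim\min\{1+\mathrm{Gap}_\infty,\sqrt H\}\log^2H+\frac{\min(1,\sigma^2)\,H\log H}{\ell\,\kappa_{\ell'}^2},\qquad \ell'=\Big\lfloor\frac{\ell}{8\lceil\log H\rceil}\Big\rfloor.$$
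If $\kappa_{\lfloor\ell/8\rfloor}\ge H^{c_1}$, the second term can be dropped. Both bounds are attained by deterministic, time-invariant policies $u_t=\hat\pi(\tau_t)$.

Section 4 constructs $\hat\pi$. With exact records, the theorem shows that a history of length $O(\log H)$ always suffices. The lower bound shows that any fixed amount of noise can destroy this conclusion. It requires the class to contain something to learn.

**Assumption 2.** There is $c_0>0$ such that for every $\Theta\in\mathscr E$ and $\delta\in(0,c_0]$, some $\Theta'\in\mathscr E$ satisfies $\|\Theta-\Theta'\|\le\delta$ and $\max_{i\le2n}\|\mathcal K_i-\mathcal K_i'\|\ge c_0\delta$.

By compactness, this holds if $\mathscr E$ is a $C^1$ image of a box of physical parameters and the differential of $(\mathcal K_0,\dots,\mathcal K_{2n})$ never vanishes.

**Theorem 2 (Lower Bound).** Under Assumptions 1 and 2, for all $H,\ell\ge1$ and $\sigma\in[0,\infty]$,
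$$1+\mathrm{Gap}_\ell\gtrsim\mathrm{Gap}_\infty+\frac{\min(1,\sigma^2)\,H}{\ell\,\kappa_{\ell+3n}^2}.$$

The proof is in Appendix D. A policy with a small gap stays close to the optimal closed loop, so its windows have nearly the same law on two nearby simulators. It must nevertheless act differently on them.

**Proposition 1.** Under Assumption 1, $\kappa_\ell\asymp1$ if some optimal controller is stable. If all optimal controllers are exponentially unstable, then $\log\kappa_\ell\asymp\ell$ for large $\ell$.

Substituting into the two theorems gives the phase transition.

**Corollary 1.** Suppose Assumptions 1 and 2 hold, and fix $\sigma\in(0,\infty]$. Let $\ell^\star$ be the least $\ell$ with $\mathrm{Gap}_\ell\le\sqrt H\log^3H$. As $H\to\infty$:

1. If some optimal controller is stable, then $\ell^\star=\sqrt H$ up to logarithmic factors.
2. If $\kappa_\ell\asymp\ell^\nu$, then $\ell^\star=H^{1/(4\nu+2)}$ up to logarithmic factors.
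3. If all optimal controllers are exponentially unstable, then $\ell^\star\asymp\log H$.

**Proposition 2.** There is a system with three states, one input, one output and an actuator gain $\theta$ that has the following property. For each $\theta_0\in(0,1)$, the class with $\theta\in[\theta_0,1]$ satisfies Assumptions 1 and 2. For $\sigma=\infty$ and $\ell$ at least a large constant times $\log H$, up to powers of $\log H$,
$$1+\mathrm{Gap}_\ell=\begin{cases}1+H/\ell,&\theta_0<1/\sqrt3,\\ 1+H/\ell^3,&\theta_0=1/\sqrt3,\\ 1,&\theta_0>1/\sqrt3.\end{cases}$$

Both propositions are proved in Appendix E.

## 4 Analysis

We first reduce the gap to a tracking error. We then design a learner whose memory is periodically rounded to $O(\log H)$ bits. Finally we replace this memory by a watermark. The constants $c_2,c_3,c_4,c_1$ below are sufficiently large and are chosen in that order.

### 4.1 The Reduction

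For a policy running on $\Theta$, the *tracking error* is $v=u-Md$.

**Lemma 1 (Reduction).** For every policy and every $\Theta\in\mathscr E$,
$$1+V^\pi(\Theta)-V^\star(\Theta)\asymp1+\mathbb E\sum_{t=0}^H|v_t|^2.$$

The proof is in Appendix B. To decide how much to explore, we compare pairs of simulators, following Liu (2026). For $\Theta,\Theta'\in\mathscr E$, let $\Delta=G-G'$ and $D=M-M'-M'\Delta M$. Define
$$\delta_G=\|\Delta\|_\infty,\qquad\delta_K=\|D\|_\infty,\qquad\delta_I=\|(I+\Delta M)\Phi(I+\Delta M)^*-\Phi'\|_\infty.$$
These compare the plants, the optimal controllers, and the data seen under optimal control. The exploration budget is
$$X=1+\sup_{\Theta,\Theta'\in\mathscr E}\min\Big\{\frac1{\delta_G^2},\ \frac{\delta_K^2}{\delta_I^2+1/H}\Big\}.\tag{2}$$

**Lemma 2.** Under Assumption 1, $X\lesssim\min\{1+\mathrm{Gap}_\infty,\sqrt H\}$.

The proof is in Appendix D.

### 4.2 The Learning Algorithm

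Let $\mathscr N\subset\mathscr E$ be an $H^{-8}$-net of size $H^{O(1)}$, and put $\epsilon=(X\log H)^{-1/2}$. Let $k$ be the constant in Lemma 3 of Appendix A.

Let $t_0$ be the least power of two above $c_2\log H$, and let $N$ be the largest power of two with $2N<\ell$. Then $N\ge\ell/4\ge t_0$. *Epoch* $j$ is $[t_j,2t_j)$, where $t_j=2^jt_0$. *Block* $i$ is $[iN,(i+1)N)$, and it is *marked* if $i\ge1$. Each epoch either lies in block $0$ or is a union of marked blocks.

**Model Selection.** Put $a_0=c_3\sqrt{\log H}/\epsilon$. For $i=1,\dots,m$, play $a_0$ times the $i$th unit vector at time $(i-1)\lfloor t_0/m\rfloor$. Play zero at all other times before $t_0$. The $2n$ outputs after each pulse, divided by $a_0$, estimate $G_1,\dots,G_{2n}$. Let $\Theta_0\in\mathscr N$ fit these estimates best, and set
$$\mathcal U=\{\Theta'\in\mathscr N:\|G'-G_{\Theta_0}\|_\infty\le2\epsilon\}.$$

**Estimate the Model.** In epoch $j$, put $\hat\Theta=\Theta_j$ and run
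$$\hat d=y-\hat Gu,\qquad u=\hat M\hat d+\omega.\tag{3}$$
The filters use their stable realizations from Section 2.2, started from zero at time $t_j$. The watermark $\omega$ is defined in Section 4.3.

Without the watermark, a system $\Theta'$ would give $\hat d$ the spectral density
$$\Psi^{\Theta'}=T'\Phi'T'^*,\qquad T'=\big(I-(G'-\hat G)\hat M\big)^{-1}.$$
Let $I_j$ contain the times $t$ of the epoch for which $t+k$ lies in the same epoch and block. For $0\le i\le k$, let $\hat\Psi_i$ be the average of $\hat d_{t+i}\hat d_t^\top$ over $I_j$. At the end of the epoch, choose
$$\Theta_{j+1}\in\arg\min_{\Theta'\in\mathcal U}\max_{0\le i\le k}\|\Psi_i^{\Theta'}-\hat\Psi_i\|,$$
where $\Psi_i^{\Theta'}$ is the coefficient of $q^i$. All ties are broken in a fixed order.

**Round the Memory.** The learner's *registers* hold the two filter states and the running sums for $\hat\Psi_0,\dots,\hat\Psi_k$. At the start of each marked block, after any epoch update, it rounds them to multiples of $H^{-2}$. Its whole memory is then the *message*
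$$\mu=(\text{block index},\ \Theta_0,\ \text{current model},\ \text{registers}).$$
Let $\mathcal M$ be the set of messages with index at most $2H$ and register entries bounded by $H^4$. Then $|\mathcal M|=H^{O(1)}$.

### 4.3 Construction of the Watermark

Put $\bar\sigma=\min\{1,\max(\sigma,1/H)\}$. We define a *test signal* $\psi$ and a filter $\Gamma$ by
$$\begin{aligned}\psi&=\hat d,&\Gamma&=(I+\hat G\hat M)^{-1}\hat G,&&\text{if }\sigma\ge1,\\ \psi&=(\tilde u-u)/\bar\sigma,&\Gamma&=(I+\hat M\hat G)^{-1}/\bar\sigma,&&\text{if }\sigma<1.\end{aligned}$$
A *replay* computes $u$ and $\hat d$ from (3), starting from a given message, with the data $(y,\tilde u)$ held fixed. Solving (3) shows that within a block of a replay,
$$\psi=(\text{terms not involving }\omega)-\Gamma\omega.\tag{4}$$

For every $\lambda>n$ we have
$$\|\Gamma\|_{(\lambda)}\gtrsim\kappa_\lambda/\bar\sigma.\tag{5}$$
For $\sigma\ge1$, this follows from $\hat{\mathcal K}=\hat M-\hat M\Gamma\hat M$ and $\hat G=(I+\hat G\hat M)\Gamma$, since $\|\hat G\|_{(n+1)}\gtrsim1$ by Assumption 1. For $\sigma<1$, it follows from $\hat{\mathcal K}=\bar\sigma\Gamma\hat M$ and $\bar\sigma\Gamma_0=I$.

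**Encoding.** Choose $b\in\{1,\lceil\log H\rceil\}$ and put $\lambda=\lfloor\ell/(8b)\rfloor$. Then $\lambda>n$ and $b\lambda\le N/2$. Let $\mathsf u,\mathsf v$ be top left and right singular vectors of $\Gamma$ on $\lambda$ steps, and put $U=I_b\otimes\mathsf u$ and $V=I_b\otimes\mathsf v$. Set
$$p_0=\frac{H^{-7}}{|\mathscr N|},\qquad J=\frac{(H+1)|\mathcal M|}{p_0},\qquad r=c_4\sqrt{\log H},\qquad a=\frac{rJ^{1/b}}{\|\Gamma\|_{(\lambda)}}.$$
The quantities $U,V,a$ depend on the current model. Let $\bar a$ be the largest value of $a$ over $\mathscr N$.

Let $\mathrm{tag}(y)$ be the first coordinate of $y$, rounded down to a multiple of $p_0/(H+1)^2$. Tags will let the policy locate blocks without a clock. A *codebook* assigns a point $\alpha(\mu,o)$ of the unit ball in $\mathbb R^b$ to each message $\mu$ and tag $o$. If a marked block starts at time $s$ with message $\mu$, the watermark on its first $b\lambda$ steps is
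$$\omega=aV\alpha(\mu,\mathrm{tag}(y_s)).$$
The watermark is zero at all other times.

**Decoding.** We say that $(s,\mu)$ *passes* if the replay from time $s$, with message $\mu$ and its watermark, satisfies $|U^\top\psi_{[s,s+b\lambda)}|\le r$.

> **Algorithm 1: the clipped policy $\hat\pi(\tau_t)$**
> 1. If $\tau_t$ has fewer than $\ell$ observations, it is the whole history. Replay the learner from the beginning.
> 2. Otherwise, test every $(s,\mu)$ with $N\le t-s<2N$ and $\mu\in\mathcal M$. If exactly one pair passes, replay the learner from that pair to the present. If not, output zero and stop.
> 3. Output the last replayed action if its norm is at most $H$, and zero otherwise.

The algorithm uses only positions relative to the end of the window, so it is time-invariant.

### 4.4 Gap Bound of the Clipped Policy

**Theorem 3.** In the setting of Theorem 1, suppose either that $b=\lceil\log H\rceil$, or that $b=1$ and $\kappa_\lambda\ge HJ$. Then there is a codebook for which
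$$\sup_{\Theta\in\mathscr E}\big[V^{\hat\pi}(\Theta)-V^\star(\Theta)\big]\lesssim X\log^2H+H\bar a^2/\ell.$$

The proof is in Appendix C. To deduce Theorem 1, recall that $J=H^{O(1)}$. In the first case $J^{1/b}\lesssim1$, so (5) gives $\bar a^2\lesssim\bar\sigma^2\log H/\kappa_{\ell'}^2$, where $\bar\sigma^2\le\min(1,\sigma^2)+H^{-2}$. In the second case $\bar a\lesssim r/H$. Lemma 2 now gives both claims of Theorem 1.

## 5 Conclusion

We have shown that the history needed for sim-to-real transfer is governed by the open-loop gain of the optimal controller. A stable controller makes memory expensive, and an unstable one makes it almost free.

Our bounds leave logarithmic gaps, and we have not tracked the dependence on the dimensions. The policy is also discontinuous and relies on observations remaining unchanged inside the window. It remains open whether gradient-based training finds comparable policies, and whether the same law holds for open-loop unstable simulators.

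## Appendix A: Uniform Bounds on the Simulator Class

### A.1 Filters

By compactness, one number $\rho<1$ bounds the spectral radii of $A$, $A-BK$ and $A-ALC$ on $\mathscr E$. Put $\beta=(1+\rho)/2$ and $\|F\|_*=\sum_i\beta^{-i}\|F_i\|$. This norm is submultiplicative. When it is finite, $\|F\|_{(\ell)}\le\|F\|_\infty\le\|F\|_*$.

Each of $G$ and $M$ is a bounded matrix polynomial divided by a product of factors $1-\rho_iq$ with $|\rho_i|\le\rho$. The degrees are at most $n$ for $G$ and $2n$ for $M$. Hence $\|G\|_*,\|M\|_*\lesssim1$. We write $\chi$ for the product of the two denominators.

The numerator of $G-G'$ has degree at most $2n$, so it is determined by the coefficients of $G-G'$ up to that order. Therefore
$$\|G-G'\|_*\lesssim\max_{i\le2n}\|G_i-G_i'\|\le\delta_G.\tag{6}$$
If $d$ and $d'$ are driven by the same noise, the resolvent identity gives
$$\delta_G+\|\Phi-\Phi'\|_\infty+(\mathbb E|d_t-d_t'|^2)^{1/2}\lesssim\|\Theta-\Theta'\|.\tag{7}$$

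**Lemma 3.** There is a constant $k$ such that $\|F\|_\infty\lesssim\max_{|i|\le k}\|F_i\|$ whenever $F$ is $M-M'$, $\chi'D$ or $\Psi^\Theta-\Psi^{\Theta'}$. In the last case we assume that $(G-\hat G)\hat M$ and $(G'-\hat G)\hat M$ have sup norm at most $1/2$. Moreover,
$$\|M-M'\|_\infty\lesssim\delta_G+\|\Phi-\Phi'\|_\infty.\tag{8}$$

*Proof.* Consider quotients $P/h$ of trigonometric polynomials of bounded degree, where $h$ is scalar and $h\asymp1$ on the unit circle. The functions $G,M,\Phi,\chi$ have this form. Sums, products and adjoints preserve it. By Cramer's rule, so does inverting $I-E$ when $\|E\|_\infty\le1/2$.

Thus each listed $F$ equals $P/h$, with the degree of $P$ at most a constant $k$. By Parseval's identity,
$$\|P\|_{L^2}^2\lesssim\int\operatorname{tr}(FP^*)\lesssim\|P\|_{L^2}\max_{|i|\le k}\|F_i\|.$$
Since $\|F\|_\infty\lesssim\|P\|_{L^2}$, the first claim follows.

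The stationary cost of $u=Fd$ is
$$\int\operatorname{tr}\big[\big((I+GF)^*Q(I+GF)+F^*RF\big)\Phi\big].$$
It is uniformly strongly convex on causal $F\in L^2$, because $R\succ0$ and $\Phi\succeq I$. Its gradient is the causal part of $2\big((R+G^*QG)F+G^*Q\big)\Phi$. The primed gradient vanishes at $M'$, so the unprimed gradient there has norm $O(\delta_G+\|\Phi-\Phi'\|_\infty)$. Strong convexity gives the same bound for $\|M-M'\|_{L^2}$, and the first claim gives (8). ∎

### A.2 Gaussian Facts

The covariance of $(d_0,\dots,d_t)$ lies between $I$ and $O(1)I$. Extend $w$ and $z$ to negative times, independently of $x_0$, and let $\bar x,\bar d$ be the resulting stationary zero-input processes. Then $d_t-\bar d_t=CA^t(x_0-\bar x_0)$. Consequently, if $\|F\|_*\lesssim1$ and $d^+$ is $d$ restricted to times at least $s$,
$$\big(\mathbb E|(Fd^+)_t-(F\bar d)_t|^2\big)^{1/2}\lesssim\beta^{t-s}.\tag{9}$$

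**Lemma 4.** Let $\eta=(\eta_1,\dots,\eta_t)$ consist of independent standard Gaussian vectors, independent of a random element $Z$. Suppose each $h_i$ is a function of $Z,\eta_1,\dots,\eta_{i-1}$. Then the laws of $(Z,\eta+h)$ and $(Z,\eta)$ are within total variation $\frac12(\mathbb E\|h\|^2)^{1/2}$.

*Proof.* By the chain rule, their Kullback–Leibler divergence is $\frac12\mathbb E\|h\|^2$. Apply Pinsker's inequality. ∎

## Appendix B: Proof of Lemma 1

Let $\mathcal F_t$ be generated by the seed, the sequence $\xi$, and $d_0,\dots,d_t$. Since $y=d+Gu$, every policy produces an adapted action sequence, and $V^\star$ is the minimum cost over adapted sequences.

On the Hilbert space of square-integrable adapted sequences, the cost is quadratic. Its Hessian is bounded above and below by positive constants. If $u^\star$ is the minimizer, then
$$V^\pi-V^\star\asymp\mathbb E\|u-u^\star\|^2.$$
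It remains to prove $\mathbb E\|Md-u^\star\|^2\lesssim1$. By strong convexity, it is enough to bound the gradient at $Md$.

Coordinate $t$ of that gradient is $2\mathbb E[\gamma_t\mid\mathcal F_t]$, where
$$\gamma_t=R(Md)_t+\sum_{i=1}^{H-t}G_i^\top Q\big((I+GM)d\big)_{t+i}.$$
Define $\bar\gamma_t$ in the same way, with $\bar d$ and an infinite sum. By (9), $\gamma_t-\bar\gamma_t$ has $L^2$ norm $O(\beta^t+\beta^{H-t})$.

Stationary optimality of $M$ gives $\mathbb E[\bar\gamma_t\bar d_s^\top]=0$ for $s\le t$. The part of $\bar\gamma_t$ that depends on noise before time zero has $L^2$ norm $O(\beta^t)$. Hence
$$\|\mathbb E[\bar\gamma_td_s^\top]\|=\|\mathbb E[\bar\gamma_t(d_s-\bar d_s)^\top]\|\lesssim\beta^{t+s}.$$
The covariance of $d$ is at least $I$, so the Gaussian regression formula gives $\mathbb E|\mathbb E[\bar\gamma_t\mid\mathcal F_t]|^2\lesssim\beta^{2t}$. Summing over $t$ shows that the gradient has norm $O(1)$. ∎

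## Appendix C: Proof of Theorem 3

Here $G,M,\Phi,d$ belong to the real system $\Theta^\star$. We first analyze the learner with its memory intact and an arbitrary codebook. We let it finish the epoch containing $H$, so all times are below $2H$.

In both cases of the theorem, $\bar a\lesssim r$, and thus $\epsilon\bar a\lesssim c_4$. Choose $c_2$ so that $\beta^{t_0/(2m)}\le1/H$.

### C.1 The Good Event

Fix an epoch $j$ and a model $\hat\Theta\in\mathscr N$ with $\|G-\hat G\|_\infty\le3\epsilon$. A superscript $+$ restricts a signal to times at least $t_j$. Put
$$\Delta=G-\hat G,\qquad T=(I-\Delta\hat M)^{-1},\qquad g=Td^+.$$
By (6), $\|\Delta\|_*\lesssim\epsilon$, so $\|T\|_*\le2$ for large $H$. With probability at least $1-p_0$, the following hold for all such $j$ and $\hat\Theta$.

- **(G1)** Every $|d_t|$ is $O(\sqrt{\log H})$, and $\|d\|^2\lesssim t_j$ on epoch $j$.
- **(G2)** For $0\le i\le k$, the average of $g_{t+i}g_t^\top$ over $I_j$ is within $O(\sqrt{\log H/t_j})$ of $\Psi_i^{\Theta^\star}$.
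- **(G3)** If a marked block of the epoch starts at $s$, then $|U^\top g_{[s,s+b\lambda)}|\lesssim\sqrt{\log H}$ when $\sigma\ge1$, and $|U^\top\xi_{[s,s+b\lambda)}|\lesssim\sqrt{\log H}$ when $\sigma<1$.

To see this, use the Hanson–Wright inequality. For a standard Gaussian vector $\eta$ and a matrix $P$, with probability at least $1-2e^{-x}$,
$$|\eta^\top P\eta-\operatorname{tr}P|\lesssim\|P\|_F\sqrt x+\|P\|x.$$
The vectors $d,g,\xi$ have covariance $O(1)I$. Also $|I_j|\ge t_j/2\gtrsim\log H$, and $U$ has $b\lesssim\log H$ orthonormal columns. By (9), the bias in (G2) is $O(1/t_j)$. There are $H^{O(1)}$ statements and $\log(1/p_0)\lesssim\log H$, so a union bound applies.

This event depends only on the noise. We assume it in Sections C.2 and C.3.

The pulse estimates have error $O(\sqrt{\log H}/a_0+1/H)$. By (6), (7) and the choice of $c_3$, we get $\|G_{\Theta_0}-G\|_\infty\le\epsilon$. Hence $\mathcal U$ contains the net point nearest to $\Theta^\star$, and every $\Theta'\in\mathcal U$ has $\|G'-G\|_\infty\le3\epsilon$.

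### C.2 Bounded Signals

Consider epoch $j$, with $\hat\Theta=\Theta_j$. Let $f=(G(u-u^+))^+$ be the remaining response to earlier actions. The realizations are uniformly stable, so rounding changes each equation in (3) by $O(H^{-2})$ per step. Solving the closed loop gives
$$\hat d=g+T(f+\Delta\omega+e),\qquad u^+=\hat M\hat d+\omega+e',\tag{10}$$
where $|e_t|,|e_t'|\lesssim H^{-2}$.

For a signal $x$, put $[x]_s=\max_{t<s}\beta^{s-t}|x_t|$. The definition of $\|\cdot\|_*$ gives
$$[Fx]_s\le\|F\|_*[x]_s,\qquad |f_t|\le\|G\|_*\beta^{t-t_j}[u]_{t_j}.$$
The pulses have size at most $H$, so $[u]_{t_0}\le1$. The watermark vanishes on the second half of each block, so $[\omega]_{2t_j}\le\bar a/H$. Then (10) and (G1) give
$$[u]_{2t_j}\lesssim\sqrt{\log H}+([u]_{t_j}+\bar a)/H.$$
By induction, $[u]_{t_j}\lesssim\sqrt{\log H}$, and so $\|f\|\lesssim\sqrt{\log H}$ in every epoch. It follows from (10) that $|u_t|,|\hat d_t|\lesssim\sqrt{\log H}+\bar a$ in every epoch. In particular, all actions have norm at most $H$, and all messages belong to $\mathcal M$.

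We next check that the true message passes at the start of its block. Its replay reproduces the learner's computation exactly. If $\sigma<1$, then $\psi=(\sigma/\bar\sigma)\xi$ and (G3) applies.

If $\sigma\ge1$, note that $\omega$ has norm at most $2\bar a$ on every interval of length $N$. On such an interval $T\Delta\omega$ therefore has norm at most $2\bar a\|T\Delta\|_*$. By (10) and (G3),
$$|U^\top\hat d_{[s,s+b\lambda)}|\lesssim\sqrt{\log H}+\epsilon\bar a.$$
For large $H$ the implied constant does not depend on $c_4$, and $\epsilon\bar a\lesssim c_4$. The test is thus passed once $c_4$, and then $H$, is large.

### C.3 The Tracking Error

Put $\delta_j=\delta_K(\Theta^\star,\Theta_j)$ and $\tilde M=\hat MT$. Then
$$M-\tilde M=(I-\hat M\Delta)^{-1}(M-\hat M-\hat M\Delta M),$$
so $\|M-\tilde M\|_\infty\le2\delta_j$.

On epoch $j$ we have $\|\omega\|^2\le t_j\bar a^2/N$ and $\|g\|^2\lesssim t_j$. By (10),
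$$\|\hat d-g\|^2\lesssim\log H+\epsilon^2t_j\bar a^2/N\lesssim t_j.$$
The Cauchy–Schwarz inequality and (G2) now give $\max_i\|\hat\Psi_i-\Psi_i^{\Theta^\star}\|\lesssim\eta_j$, where
$$\eta_j^2=\log H/t_j+\epsilon^2\bar a^2/N.$$
The rounding of the running sums is absorbed in this bound.

Write $\Theta'=\Theta_{j+1}$. Its fit is at least as good as that of the net point nearest to $\Theta^\star$. By (7) and Lemma 3,
$$\|T\Phi T^*-T'\Phi'T'^*\|_\infty\lesssim\eta_j.$$
Multiply by $T'^{-1}$ on the left and its adjoint on the right, and use $T'^{-1}T=I+(G-G')\tilde M$. Replacing $\tilde M$ by $M$ then yields
$$\delta_I(\Theta^\star,\Theta')\lesssim\eta_j+\epsilon\delta_j.$$

For this pair, $\delta_G^{-2}\ge X\log H/9>X$. The second entry of the minimum in (2) is therefore at most $X$, and
$$\delta_{j+1}^2\le X(\delta_I^2+1/H)\lesssim\frac{X\log H}{t_j}+\frac{\bar a^2}N+\frac{\delta_j^2}{\log H}.$$
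Multiply by $t_{j+1}=2t_j$ and sum over the $O(\log H)$ epochs. The last term is absorbed by the left side, and $t_0\delta_0^2\lesssim\log H$. Thus
$$\sum_jt_j\delta_j^2\lesssim X\log^2H+H\bar a^2/N.$$

On epoch $j$, equation (10) gives
$$u-Md=(\tilde M-M)d^+-M(d-d^+)+\tilde M(f+\Delta\omega+e)+\omega+e'.$$
Its squared norm is $O(t_j\delta_j^2+\log H+t_j\bar a^2/N)$. The model selection stage contributes $O(a_0^2+t_0\log H)=O(X\log^2H)$. Since $N\ge\ell/4$, on the good event
$$\|u-Md\|^2\lesssim X\log^2H+H\bar a^2/\ell.\tag{11}$$

### C.4 Unique Decoding

Draw the codebook entries independently and uniformly from the unit ball, and run the learner up to time $H$. Given the past, the first coordinate of $y_t$ has density at most one. Hence the tags of $y_0,\dots,y_H$ are distinct with probability at least $1-p_0$.

Fix a time $s$, a message $\mu\in\mathcal M$ and a tag $o$. Let $E$ be the event that $\mathrm{tag}(y_s)=o$ and that the learner never uses the entry $\alpha(\mu,o)$. Compare with the run in which this entry is replaced by zero. The two runs agree until the entry is first used. So $E$, and the data on $E$, are determined by the modified run, which is independent of $\alpha(\mu,o)$.

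Condition on the modified run. On $E$, equation (4) shows that the test vector of $(s,\mu)$ is a fixed vector minus $aU^\top\Gamma V\alpha(\mu,o)$. The $b\times b$ matrix $U^\top\Gamma V$ is lower triangular, and each diagonal entry equals $\|\Gamma\|_{(\lambda)}$. Comparing volumes, the pair passes with probability at most
$$\big(r/(a\|\Gamma\|_{(\lambda)})\big)^b=1/J.$$

The events $E$ are disjoint for different $o$. Summing over $o$, $s$ and $\mu$, the probability that any tested pair with an unused entry passes is at most $(H+1)|\mathcal M|/J=p_0$. When the tags are distinct, a pair has a used entry only if $s$ starts a marked block and $\mu$ is that block's message.

At a time $t\ge\ell-1\ge2N$, exactly one marked block starts at an $s$ with $N\le t-s<2N$. Its message passes by Section C.2. With probability at least $1-3p_0$, Algorithm 1 therefore returns the learner's action at every time.

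### C.5 Fixing the Codebook

Call a trajectory *faithful* if $\hat\pi$ and the learner prescribe the same action along it at every $t\le H$. Under the same noise, their closed loops agree until their first disagreement. So faithfulness has the same probability under both.

Sum the failure probability $3p_0$ over $\mathscr N$ and average over the codebook. Some fixed codebook then has failure probability at most $3H^{-7}$ at every net point.

Let $\Theta^\star\in\mathscr E$ be arbitrary, with nearest net point $\Theta'$. Run $\hat\pi$ and condition on $(x_0,w,\xi)$. The trajectory is then a function of $y-G'u-(d'-z)$. This signal equals $z$ under $\Theta'$, and it equals
$$z+(d-d')+(G-G')u$$
under $\Theta^\star$. The drift is predictable. Since $|u_t|\le H$, (7) bounds its expected squared norm by $O(H^{3-16})$. By Lemma 4, the failure probability at $\Theta^\star$ is $O(H^{-6})$.

Bound (11) thus holds for $\hat\pi$ outside an event of probability $O(H^{-6})$. The variable $\|u-Md\|^2$ has $L^2$ norm $O(H^3)$, so this event contributes $O(1)$ to its expectation. Lemma 1 completes the proof. ∎

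## Appendix D: Proofs of Theorem 2 and Lemma 2

### D.1 A Test Built from the Actions

**Lemma 5.** For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Suppose a policy has $\mathbb E\|v\|^2\le Y$ on both $\Theta$ and $\Theta'$, where $Y>0$. Suppose also that $2k\le t\le H$ and $Y\le c_\eta t\delta_K^2$. Then for all but at most $t/8$ times $s\in[t/2,t]$, some event determined by $(u_i,y_i)_{s-3n\le i\le s}$ has probability at least $1-\eta$ under $\Theta$ and at most $\eta$ under $\Theta'$.

*Proof.* Put $\zeta=\chi'\big((I+M'G')u-M'y\big)$. The filters applied to $u$ and $y$ are polynomials of degree at most $3n$, so $\zeta_s$ depends only on the stated variables. Substituting the definition of the tracking error gives
$$\zeta=\chi'v\ \text{ under }\Theta',\qquad\zeta=\chi'Dd+\chi'(I-M'\Delta)v\ \text{ under }\Theta.$$
For all but at most $t/8$ times $s$, both terms involving $v$ have second moment $O(Y/t)$ at time $s$.

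The signal $d$ is $z$ plus an independent Gaussian process. For $s\ge k$, the centered Gaussian vector $(\chi'Dd)_s$ therefore has, in some direction, standard deviation at least
$$\max_{i\le k}\|(\chi'D)_i\|\gtrsim\delta_K,$$
by Lemma 3. For a small constant $c$, its norm exceeds $2c\eta\delta_K$ with probability at least $1-\eta/2$. By Markov's inequality, the event $\{|\zeta_s|>c\eta\delta_K\}$ has the required probabilities when $c_\eta$ is small. ∎

### D.2 Proof of Theorem 2

Clearly $\mathrm{Gap}_\ell\ge\mathrm{Gap}_\infty$, so only the second term needs proof. A policy can ignore its records, or add noise to them from its seed. We may therefore assume $0<\sigma\le1$. Put $W=\ell+3n$. We may also assume $H\ge\max(2W,2k)$, since otherwise the second term is $O(1)$.

Choose $\Theta$ attaining $\kappa_W$, and put
$$\delta=\frac{c\sigma}{\kappa_W\sqrt W}$$
for a small constant $c\le c_0$. Let $\Theta'$ be given by Assumption 2. As power series,
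$$\mathcal K-\mathcal K'=(I+M'G')^{-1}D(I+GM)^{-1}.$$
The first $2n+1$ coefficients of both inverses are bounded, so $\delta_K\gtrsim\delta$.

Fix $\pi\in\Pi_\ell$, and suppose that $\mathbb E\|v\|^2\le Y:=c'H\delta^2$ on both systems. We derive a contradiction when $c'\le1$ is a small constant.

Drive both closed loops by the same noise and seed. Compare each with the reference process
$$y^0=(I+GM)d,\qquad\tilde u^0=Md+\sigma\xi.$$
The difference $h=(y-y^0,\tilde u-\tilde u^0)$ equals $(Gv,v)$ under $\Theta$. Under $\Theta'$ it equals
$$\big((I+G'M')d'-(I+GM)d+G'v,\ \ M'd'-Md+v\big).$$
By (7) and (8), $\mathbb E\|h\|^2\lesssim H\delta^2$ in both cases. Thus, for all but at most $H/8$ times $s\in[H/2,H]$, both differences have expected squared norm $O(W\delta^2)$ on $(s-W,s]$. Choose such an $s$ for which the conclusion of Lemma 5 also holds, with $t=H$ and $\eta=1/4$.

Let $Z$ contain the seed, $x_0$, all of $w$, and the noises $z,\xi$ before this window. Given $Z$, the reference window is an affine function of the remaining noises $(z,\xi)$. Its linear part has inverse
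$$\Lambda(y,\tilde u)=\big((I-G\mathcal K)y,\ (\tilde u-\mathcal Ky)/\sigma\big),$$
because $(I+GM)^{-1}=I-G\mathcal K$. On $W$ steps, $\|\Lambda\|\lesssim\kappa_W/\sigma$.

Each actual window is the same affine function of $(z,\xi)+\Lambda h$. Order the noises as $z_i,\xi_i,z_{i+1},\dots$. The difference $y_i-y_i^0$ is determined before $z_i$, and $\tilde u_i-\tilde u_i^0$ is determined before $\xi_i$. Hence $\Lambda h$ is predictable.

By Lemma 4, each actual window, jointly with the seed, is within total variation
$$O\big(\kappa_W\sqrt W\,\delta/\sigma\big)=O(c)$$
of the reference. For small $c$, the two actual laws are within $1/4$ of each other.

Since $\pi\in\Pi_\ell$, the variables $(u_i,y_i)_{s-3n\le i\le s}$ are functions of this window and the seed. Lemma 5 then shows that the two laws are at least $1/2$ apart, a contradiction. So $\mathbb E\|v\|^2>c'H\delta^2$ on one of the two systems, and Lemma 1 proves the theorem. ∎

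### D.3 Proof of Lemma 2

We have $\|\Phi-\Phi'\|_\infty\lesssim\delta_I+\delta_G$, so (8) gives $\delta_K\lesssim\delta_I+\delta_G$. The minimum in (2) is therefore at most a constant times $\min\{\delta_G^{-2},1+H\delta_G^2\}\lesssim\sqrt H$.

For the other bound, Lemma 1 provides a full-history policy and a number $Y$ with $1\le Y\lesssim1+\mathrm{Gap}_\infty$ such that $\mathbb E\|v\|^2\le Y$ on every simulator. We include $\xi$ in its seed.

Fix a pair $\Theta,\Theta'$ and put $t=\lfloor(\delta_I^2+1/H)^{-1}\rfloor$. We may assume that $t\ge2k$ and that $Y\delta_G^2$ is below a small constant, since otherwise the minimum in (2) is $O(Y)$. In particular, $\|\Delta M\|_*\le1/2$.

The history up to time $t$ is a function of the seed and $y-G'u$. This signal equals $d'$ under $\Theta'$. Under $\Theta$ it equals
$$(I+\Delta M)\big(d+(I+\Delta M)^{-1}\Delta v\big).$$
The filter $\Delta$ is strictly causal. By Lemma 4, jointly with the seed, the latter signal is within total variation $O(\delta_G\sqrt Y)$ of $(I+\Delta M)d$.

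On $[0,t]$, the Gaussian vectors $(I+\Delta M)d$ and $d'$ have covariances between $I/4$ and $O(1)I$. By (9), each vector is within $O(1)$ in $L^2$ of its stationary version. For centered vectors,
$$\|\mathbb E[xy^\top]\|_F^2\le\mathbb E|x|^2\,\|\mathrm{Cov}(y)\|.$$
Hence each covariance is within $O(1)$ of its stationary version in Frobenius norm. The two stationary covariances differ by $O(\sqrt t\,\delta_I)=O(1)$ in that norm.

The two Gaussian laws thus have Kullback–Leibler divergence $O(1)$. By the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$, their distance is at most $1-4\eta$ for a constant $\eta>0$. When $Y\delta_G^2$ is small enough, the two histories are therefore within $1-3\eta$.

If $Y\le c_\eta t\delta_K^2$, Lemma 5 would put them at least $1-2\eta$ apart. Hence $t\delta_K^2\lesssim Y$, and the minimum in (2) is $O(Y)$. ∎

## Appendix E: The Controller Gain

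### E.1 Proof of Proposition 1

A stable controller has $\|\mathcal K\|_{(\ell)}\le\|\mathcal K\|_\infty<\infty$, which proves the first claim. The matrices $(I-LC)(A-BK)$ are bounded, so $\kappa_\ell\le e^{O(\ell)}$ for every class.

Write $\mathcal K=P/h$ with $h=\det\big(I-q(I-LC)(A-BK)\big)$. Both polynomials have degree at most $n$ and depend continuously on $\Theta$. An exponentially unstable $\mathcal K$ has a pole in the open unit disc. Choose a circle $|q|=\varrho<1$ that encloses this pole and avoids the zeros of $h$. Then $\oint q^i\mathcal K\,dq\ne0$ for some $i\ge0$, since otherwise $\mathcal K$ would be holomorphic inside the circle.

Let $\mathcal K^{<\ell}$ be the Taylor polynomial of degree $\ell-1$. The polynomial $P-h\mathcal K^{<\ell}$ is divisible by $q^\ell$, has degree less than $\ell+n$, and has coefficients $O(\kappa_\ell(\Theta))$. Therefore
$$\Big\|\oint q^i\mathcal K\,dq\Big\|=\Big\|\oint q^i\,\frac{P-h\mathcal K^{<\ell}}h\,dq\Big\|\lesssim\frac{\varrho^\ell\kappa_\ell(\Theta)}{\min_{|q|=\varrho}|h|}.$$
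The left side and the denominator stay bounded away from zero in a neighborhood of $\Theta$. Finitely many such neighborhoods cover $\mathscr E$, so $\kappa_\ell$ grows geometrically. ∎

### E.2 Proof of Proposition 2

On the unit circle, $5|3+2q|^4-4\ge1$. By the Fejér–Riesz theorem, this function equals $|\phi_0+\phi_1q+\phi_2q^2|^2$ for some $\phi\in\mathbb R^3$. Put $P=(I+\phi\phi^\top)^{1/2}$, $Q=R=1$ and
$$A=P^{-1}(e_1e_2^\top+e_2e_3^\top)P,\qquad B=\theta P^{-1}e_2,\qquad C=e_1^\top P.$$
Then $A$ is nilpotent, $G=\theta q^2$ and $\Phi=5|3+2q|^4$. In particular, Assumption 1 holds.

We have $\bar d=(1+\frac23q)^2\varepsilon$, where $\varepsilon$ is the innovation process. The action $u_t$ affects only $y_{t+2}$, so the optimal stationary action is
$$u_t=-\frac\theta{1+\theta^2}\,\mathbb E[\bar d_{t+2}\mid\bar d_{\le t}]=-\frac{4\theta}{9(1+\theta^2)}\,\varepsilon_t.$$
Using $\mathcal K=M/(1+GM)$, we obtain
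$$\mathcal K=-\frac{4\theta}{9(1+\theta^2)}\cdot\frac1{(1+\rho_+q)(1+\rho_-q)},\qquad\rho_\pm=\frac23\Big(1\pm\frac\theta{\sqrt{1+\theta^2}}\Big).$$
The ratio $\mathcal K_2/\mathcal K_0=\frac49\big(3+\frac{\theta^2}{1+\theta^2}\big)$ has positive derivative on $[\theta_0,1]$. Hence Assumption 2 holds.

The controller is stable for $\theta<1/\sqrt3$ and exponentially unstable for $\theta>1/\sqrt3$. For all $\theta\in[1/\sqrt3,1]$, the coefficients $\mathcal K_i$ alternate in sign and satisfy $|\mathcal K_i|\gtrsim\rho_+^i\ge1$. An alternating input then shows that $\kappa_\ell(\Theta)\gtrsim\ell$. At $\theta=1/\sqrt3$ the coefficients are bounded, so $\kappa_\ell(\Theta)\lesssim\ell$. Thus $\kappa_\ell\asymp\ell$ when $\theta_0=1/\sqrt3$, and Proposition 1 covers the other two cases.

Finally, put $x=|\theta-\theta'|$. Then $\delta_K\lesssim\delta_G=x$. Since $\Phi=\Phi'\ge1$, taking the coefficient of $q^2$ gives
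$$\delta_I\ge\big\||1+(\theta-\theta')q^2M|^2-1\big\|_\infty\ge x|M_0|-O(x^2).$$
So $\delta_K\lesssim\delta_I$ for small $x$, and $\delta_G^{-2}\lesssim1$ otherwise. Hence $X\lesssim1$, and Theorems 2 and 3 give the three stated rates. ∎
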